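# Existence and Nonexistence of Solutions for Generalized Ky Fan Inequality Problems with Nonconvex Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized Ky Fan inequality problem is studied on a compact convex set, under the usual assumptions on the constraint maps, for a continuous trifunction that vanishes on the diagonal and is properly $C$-quasiconvex in its last variable. If the range space has finite dimension, a solution exists for every closed cone with $C\cap(-C)=\{0\}$, convex or not. This statement fails in every infinite-dimensional Banach space. In such a space, for closed cones with normality constant $K$, a modulus of continuity $(\log 1/r)^{-\beta}$ along segments restores existence when $\beta$ is large enough. The critical exponent is shown to be of order $\log K$ as $K\to\infty$.

**Keywords** Generalized Ky Fan inequality problems · Nonconvex cones · Properly $C$-quasiconvex functions · KKM property · Metric entropy

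## 1 Introduction

In what follows, $X$ and $Y$ are real locally convex Hausdorff spaces, $Z$ is a real normed space, and $C\subset Z$ is a closed cone. Thus $0\in C$ and $tC\subset C$ for $t\ge0$, but $C$ *need not be convex*. We write $z_1\le z_2$ for $z_2-z_1\in C$. This relation is antisymmetric iff $C$ is pointed, that is, $C\cap(-C)=\{0\}$. It is transitive iff $C$ is convex.

Given nonempty sets $E\subset X$ and $D\subset Y$, maps $S:E\to2^E$ and $T:E\to2^D$, and a trifunction $f:E\times D\times E\to Z$, the generalized Ky Fan inequality problem asks for $\bar x\in S(\bar x)$ and $\bar y\in T(\bar x)$ with

$$f(\bar x,\bar y,u)\ge0,\quad\forall u\in S(\bar x).\tag{1}$$

The scalar prototype is due to Fan [1]. Fu [2] and Tan [3] treated vector versions for convex cones whose dual has a weak* compact base. Hou, Gong and Yang [4] obtained existence for all closed convex cones, assuming that $g=f(x,y,\cdot)$ is properly $C$-quasiconvex in the sense of Ferro [5]. Their proof first uses the connectedness of a segment to find a common lower bound for two values of $g$. It then passes to finitely many values by an induction that rests on transitivity. We ask whether transitivity is needed.

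Existence theory without transitivity goes back to Sonnenschein [6] and Shafer and Sonnenschein [7], and has a general form in Luc's variational relation problems [8]. Closed nonconvex cones also occur in recent work on the stability of ideal Nash equilibria [9]. In our setting, the approach of [6–8] takes as a *hypothesis* the KKM condition

$$x\in\operatorname{co}\{u_1,\dots,u_n\}\ \Longrightarrow\ g(x)\le g(u_i)\ \text{ for some }i,\tag{2}$$

for all $n$. Proper $C$-quasiconvexity is only the case $n=2$.

We prove that, for continuous $g$ and a closed pointed cone in a finite-dimensional space, the case $n=2$ implies (2) for all $n$. To our knowledge, this implication is new. It yields an existence theorem for (1) in which the convex hull of $C$ may be the whole space. The relation $\le$ may even have cycles on the range of $g$, so that no strictly monotone scalarization is available (Theorem 4.2).

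We also determine how far this extends to infinite dimensions. Let $Z$ be any infinite-dimensional Banach space, and consider closed cones with normality constant $K$. If $g$ has modulus of continuity $O((\log1/r)^{-\beta})$ on segments, then the implication and the existence theorem hold for

$$\beta>54\log_2(2K+1).$$

For $K\ge2^{13}$, both can fail when

$$\beta=\tfrac13(\log_2K-7).$$

Section 2 collects definitions and auxiliary results. The existence theorem is proved in Sect. 3. Section 4 contains the lower bound and the example with cycles, and Sect. 5 records the stability of the solution set.

## 2 Preliminaries

Semicontinuity of set-valued maps is understood as in [4]. The notation $z_1\le z_2\le z_3$ abbreviates two inequalities and does not assert that $z_1\le z_3$. We identify $\mathbb R^2$ with $\mathbb C$, and $B(x,r)$ denotes a closed disc.

**Definition 2.1** Let $K\ge1$. The cone $C$ is called $K$-normal iff $\|c\|\le K\|c+c'\|$ for all $c,c'\in C$.

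For convex cones this is the usual notion. A $K$-normal cone is pointed, and it satisfies

$$z_1\le z_2\le z_3\ \Longrightarrow\ \max\{\|z_2-z_1\|,\|z_3-z_2\|\}\le K\|z_3-z_1\|.\tag{3}$$

If $\dim Z<\infty$, every closed pointed cone is $K$-normal for some $K$. Otherwise there would be $c_n,c_n'\in C$ with $\|c_n\|=1$ and $c_n+c_n'\to0$, and a cluster point of $\{c_n\}$ would lie in $C\cap(-C)$.

**Definition 2.2** Let $W\subset X$ be convex. Following [5], we call $g:W\to Z$ properly $C$-quasiconvex iff (2) holds for $n=2$ and all $u_1,u_2\in W$. A point $m\in W$ is an ideal minimizer of $g$ on $W$ iff $g(m)\le g(u)$ for all $u\in W$.

**Definition 2.3** For a compact set $V\subset Z$, let $\mathcal N(V,\varepsilon)$ be the largest number of points of $V$ with mutual distances at least $\varepsilon$. Let $\beta>0$. A continuous map $g:W\to Z$ satisfies condition $(\mathrm H_\beta)$ iff, for every closed segment $J\subset W$,

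$$\lim_{\varepsilon\to0}\varepsilon^{1/\beta}\log\mathcal N(g(J),\varepsilon)=0.$$

*Remark 2.1* If $\dim Z<\infty$, then $\mathcal N(g(J),\varepsilon)=O(\varepsilon^{-\dim Z})$, so $(\mathrm H_\beta)$ holds for every $\beta$.

In any $Z$, condition $(\mathrm H_\beta)$ holds if $g$ has modulus of continuity $o((\log1/r)^{-\beta})$ on each segment, parametrized affinely by $[0,1]$. Indeed, fix $\eta>0$. For small $\varepsilon$, values at distance at least $\varepsilon$ come from parameters more than $\exp(-(\eta/\varepsilon)^{1/\beta})$ apart. Hence $\log\mathcal N(g(J),\varepsilon)\le(\eta/\varepsilon)^{1/\beta}+\log2$.

The next lemma adapts the connectedness argument of [4, Lemma 2.1].

**Lemma 2.1** *Let $C$ be closed and pointed, and let $g$ be continuous and properly $C$-quasiconvex on a convex set $W$.*

(a) *$g$ has an ideal minimizer on every closed segment in $W$.*

(b) *If $m$ is an ideal minimizer on $W$, $v\in W$ and $u\in[m,v]$, then $g(u)\le g(v)$.*

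(c) *The ideal minimizers on $W$ form a convex set on which $g$ is constant.*

*Proof* (a) Identify the segment with $[0,1]$, and put

$$J_-:=\{t:g(t)\le g(s),\ \forall s\in[0,t]\},\qquad J_+:=\{t:g(t)\le g(s),\ \forall s\in[t,1]\}.$$

These sets are closed, $0\in J_-$ and $1\in J_+$. By proper $C$-quasiconvexity they cover $[0,1]$. So they have a common point, which is an ideal minimizer.

(b) If $g(u)\not\le g(v)$, then $g(u)\le g(m)\le g(u)$. Thus $g(u)=g(m)\le g(v)$, a contradiction.

(c) Two ideal minimizers $m,m'$ have the same value, by pointedness. For $u\in[m,m']$ we then have $g(u)\le g(m)\le g(u)$, so $g(u)=g(m)$. □

We shall use three classical results.

**Lemma 2.2** ([10]) *Let $W\subset X$ be nonempty, compact and convex, and let $H(u)\subset W$, $u\in W$, be closed sets. If $\operatorname{co}\{u_1,\dots,u_n\}\subset\bigcup_iH(u_i)$ for every finite family in $W$, then $\bigcap_{u\in W}H(u)\ne\emptyset$.*

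**Lemma 2.3** ([11]) *Let $W$ be a nonempty convex subset of a locally convex Hausdorff space. Let $F:W\to2^W$ be upper semicontinuous with nonempty closed convex values, all contained in one compact subset of $W$. Then $F$ has a fixed point.*

**Lemma 2.4** ([12, Theorem 7.4]) *Let $\mu$ be a finite Borel measure on $\mathbb R^2$ and let $\kappa>0$. The set of $x$ such that $\mu(B(x,r))>\kappa r^2$ for some $r>0$ has area at most $c\,\mu(\mathbb R^2)/\kappa$, where $c$ is an absolute constant.*

## 3 Existence of Solutions

Put

$$\beta_K:=54\log_2(2K+1).$$

The main step is to show that $g$ cannot decrease in three directions with sum zero unless it is locally constant. For a transitive relation, this follows by going around a triangle. Without transitivity, we compare the behavior of $g$ along nearly parallel lines.

**Proposition 3.1** *Let $C$ be closed and $K$-normal, and let $d_1,d_2,d_3\in\mathbb R^2$ be unit vectors with sum zero. Let $g:B(0,3)\to Z$ be continuous, properly $C$-quasiconvex and satisfy $(\mathrm H_{\beta_K})$. Suppose that*

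$$g(y+sd_i)\le g(y),\quad i=1,2,3,\tag{4}$$

*whenever $s\ge0$ and both points lie in $B(0,3)$. Then $g$ is constant on $Q:=B(0,1)$.*

*Proof* Suppose that $g$ is not constant on $Q$. Write

$$L:=2K+1,\qquad\beta:=\beta_K,\qquad\Omega(x,r):=\operatorname{diam}g(B(x,r)).$$

We reach a contradiction in five steps.

(I) *Let $B(x,r)\subset B(0,3)$ and let $I$ be any diameter of this disc. Then*

$$\Omega(x,r)\le L^5\,\Omega(x,r/2),\tag{5}$$

$$\Omega(x,r/3)\le L\operatorname{diam}g(I).\tag{6}$$

Suppose that two sets $U,V$ have the following property: for each $y\in U$ there are $p,q\in V$ with $g(p)\le g(y)\le g(q)$. By (3), $g(y)$ is then within $K\operatorname{diam}g(V)$ of $g(V)$. Hence $\operatorname{diam}g(U)\le L\operatorname{diam}g(V)$.

For every unit vector $\nu$, there are $i,j$ with $\langle d_i,\nu\rangle\ge\frac12$ and $\langle-d_j,\nu\rangle\ge\frac12$. In view of (4), we may take $p$ on the ray $y+\mathbb R_+d_i$ and $q$ on the ray $y-\mathbb R_+d_j$.

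If $y\in B(x,r)$, let $\nu$ point from $y$ to $x$. Both rays meet $B(x,\sqrt3r/2)$, so $\Omega(x,r)\le L\,\Omega(x,\sqrt3r/2)$. Since $(\sqrt3/2)^5<1/2$, we get (5).

If $y\in B(x,r/3)$, let $\nu$ be the normal to $I$ pointing from $y$ towards $I$. Both rays meet the line of $I$ within distance $2r/3$ of $y$, hence in $I$. This gives (6).

(II) *A measure that records where lines have their minimizers.*

For $x\in Q$ we have $Q\subset B(x,2)\subset B(0,3)$. Iterating (5) therefore gives

$$\inf_{x\in Q}\Omega(x,r)>0,\quad0<r\le2.\tag{7}$$

By (6), $g$ is not constant on any nondegenerate segment in $Q$. Lemma 2.1 now shows that, for each line $\ell$ meeting $\operatorname{int}Q$, the map $g$ has exactly one ideal minimizer $m(\ell)$ on $\ell\cap Q$. The chord depends continuously on $\ell$, and limits of ideal minimizers are ideal minimizers. Hence $m$ is continuous.

Relative to a base point $x$, parametrize the oriented lines by

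$$\ell(\theta,p):\ t\mapsto x+(t+ip)e^{i\theta}.$$

The measure $d\theta\,dp$ does not depend on the base point. Restrict it to the lines meeting $\operatorname{int}Q$, and let $\mu$ be its image under $m$. This is a finite Borel measure. By Lemma 2.4, we can fix $\kappa$ so that the closed set

$$\Gamma:=\{x\in B(0,1/2):\mu(B(x,r))\le\kappa r^2,\ \forall r>0\}$$

has positive area.

(III) *There is $n_0$ such that, for all $x\in\Gamma$ and all odd $n\ge n_0$,*

$$\Omega(x,n^{-3}/15)\le L^{18}\,\Omega(x,2n^{-4}).\tag{8}$$

Take $x$ as the base point, and put $h:=n^{-3}$ and $\delta:=n^{-4}$. We assume $n\ge20$, so that $B(x,5h)\subset Q$. For $j=0,\dots,n$, consider the family of lines

$$\mathcal L_j:=\Big\{\ell(\theta,p):\ \frac{j\pi}n\le\theta\le\frac{j\pi}n+\frac\pi{2n},\quad\delta\le(-1)^jp\le2\delta\Big\}.$$

Its measure is $\pi/(2n^5)$, whereas $\mu(B(x,5h))\le25\kappa/n^6$. If $n$ is large in terms of $\kappa$, we can therefore choose $\ell_j\in\mathcal L_j$ with $m(\ell_j)\notin B(x,5h)$, for $j=0,\dots,n-1$. Let $\ell_n$ be $\ell_0$ with its orientation reversed. Since $n$ is odd, $\ell_n\in\mathcal L_n$.

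Call $\ell_j$ rising if $m(\ell_j)$ precedes the segment $\ell_j\cap B(x,5h)$, and falling otherwise. Let $v$ precede $v'$ in this segment. By Lemma 2.1(b), $g(v)\le g(v')$ if the line is rising, and $g(v')\le g(v)$ if it is falling.

The lines $\ell_0$ and $\ell_n$ have opposite types. Hence some consecutive lines $\ell_j=\ell(\theta,p)$ and $\ell_{j+1}=\ell(\theta+\alpha,p')$ have opposite types. Here $\pi/(2n)\le\alpha\le3\pi/(2n)$, so $1/n\le\sin\alpha\le5/n$. The two lines meet at a point $a$, whose parameters on them are

$$t=\frac{p\cos\alpha-p'}{\sin\alpha},\qquad t'=\frac{p-p'\cos\alpha}{\sin\alpha}.$$

Since $p$ and $p'$ have opposite signs, $t$ and $t'$ have the same sign, and $h/5\le|t|,|t'|\le4h$. In particular, $a\in B(x,5h)$.

Let $b,b'\in B(x,2\delta)$ be the points with parameter $0$ on the two lines. The lines have opposite types and $tt'>0$, so

$$g(b)\le g(a)\le g(b')\quad\text{or}\quad g(b')\le g(a)\le g(b).$$

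By (3), $\|g(a)-g(b)\|\le K\Omega(x,2\delta)$. Since $g$ is monotone on $[b,a]$, a second use of (3) gives

$$\operatorname{diam}g([b,a])\le2K^2\,\Omega(x,2\delta)\le L^2\,\Omega(x,2\delta).$$

Let $x'$ be the midpoint of the subsegment of $[b,a]$ that starts at $b$ and has length $h/5$. Applying (6) once and (5) three times, we obtain

$$\Omega(x',4h/15)\le L^{15}\,\Omega(x',h/30)\le L^{18}\,\Omega(x,2\delta).$$

Finally, $|x'-x|\le h/10+2\delta\le h/5$, so $B(x,h/15)\subset B(x',4h/15)$. This proves (8).

(IV) *On $\Gamma$, the oscillation decays at most logarithmically.*

For small $r$, let $n$ be the largest odd integer with $n^{-3}/15\ge r$. Then $2n^{-4}=O(r^{4/3})$. By (8), there is $r_0\in(0,1/6)$ such that

$$\Omega(x,r)\le L^{18}\,\Omega(x,r^{13/10}),\quad x\in\Gamma,\ 0<r\le r_0.$$

Since $(13/10)^3>2$ and $L^{54}=2^\beta$, three applications give $\Omega(x,r)\le2^\beta\Omega(x,r^2)$. Put $s_k:=r_0^{2^k}$. By (7), there is $c_0>0$ with

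$$\Omega(x,s_k)\ge c_02^{-\beta k},\quad x\in\Gamma,\ k\ge0.\tag{9}$$

(V) *Condition $(\mathrm H_\beta)$ fails.*

By Fubini's theorem, some chord $J$ of $Q$ parallel to $d_1$ meets $\Gamma$ in a set of length $\lambda>0$. Take a maximal $6s_k$-separated subset $x_1,\dots,x_N$ of $J\cap\Gamma$, listed in the direction $d_1$. Then $N\ge\lambda/(12s_k)$.

Put $a_i:=x_i-3s_kd_1$ and $I_i:=[a_i,x_i+3s_kd_1]\subset J$. If $i<j$, then $I_i\subset[a_i,a_j]$, and (4) gives $g(a_j)\le g(v)\le g(a_i)$ for $v\in I_i$. By (3), (6) and (9),

$$\|g(a_i)-g(a_j)\|\ge\frac{\operatorname{diam}g(I_i)}{2K}\ge\frac{c_02^{-\beta k}}{2KL}=:\varepsilon_k.$$

Hence

$$\log\mathcal N(g(J),\varepsilon_k)\ge2^k\log(1/r_0)+\log(\lambda/12).$$

Since $\varepsilon_k^{1/\beta}$ is a fixed positive multiple of $2^{-k}$, this contradicts $(\mathrm H_\beta)$. □

**Theorem 3.1** *Let $C$ be a closed $K$-normal cone and let $W\subset X$ be convex. Let $g:W\to Z$ be continuous, properly $C$-quasiconvex and satisfy $(\mathrm H_{\beta_K})$. Then* (2) *holds for all $n$ and all $u_1,\dots,u_n\in W$. If $W$ is also nonempty and compact, then $g$ has an ideal minimizer on $W$.*

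*Proof* For $x\in W$, put

$$P(x):=\{u\in W:g(x)\not\le g(u)\},\qquad\Delta(x):=\{t(u-x):t>0,\ u\in P(x)\}.$$

The graph of $P$ is open in $W\times W$, and $0\notin\Delta(x)$. So (2) follows once we show that $\Delta(x)$ is closed under addition.

Let $u_1,u_2\in P(x)$. By proper $C$-quasiconvexity, $x\notin[u_1,u_2]$. If the three points are collinear, then $u_1$ and $u_2$ lie on the same ray from $x$, and there is nothing to prove. Otherwise they span a triangle $\Theta$. It suffices to show that $[x,w]$ meets $P(x)$ for every $w$ in the open segment $(u_1,u_2)$.

Suppose instead that $g(x)\le g(y)$ for all $y\in[x,w]$. We have $g(w)\le g(u_i)$ for some $i$, so $g(w)\ne g(x)$. Let $x_0\ne w$ be the last point of $[x,w]$ with $g(x_0)=g(x)$. Then $P(x_0)=P(x)$. By openness, there is $w'\in(x_0,w)$ such that $u_1,u_2\in P(y)$ for all $y\in(x_0,w')$. For these $y$, pointedness also gives $u_3:=x\in P(y)$.

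Fix $y\in(x_0,w')$. It lies in the relative interior of $\Theta$, so there are $\lambda_i>0$ for which the vectors $d_i:=\lambda_i(u_i-y)$ have sum zero. Choose $v_i\in(y,u_i)\cap P(y)$. These points are also in the relative interior of $\Theta$. Hence $y$ has a neighborhood $U$ in $\Theta$ such that

$$y'+(v_i-y)\in\Theta\cap P(y'),\quad y'\in U,\ i=1,2,3.$$

Let $y''$ and $y'=y''+sd_i$ belong to $U$, with $s\ge0$. Then $y'$ lies between $y''$ and a point of $P(y')$. Proper $C$-quasiconvexity forces $g(y')\le g(y'')$.

Give the plane of $\Theta$ the Euclidean structure with origin $y$ in which $\varepsilon d_1,\varepsilon d_2,\varepsilon d_3$ are unit vectors. For small $\varepsilon>0$ we have $B(0,3)\subset U$, and Proposition 3.1 shows that $g$ is constant near $y$ in this plane.

Thus $g$ is locally constant on $(x_0,w')$, and hence constant there. By continuity its value is $g(x_0)$, contrary to the choice of $x_0$. This proves (2). The last assertion follows from Lemma 2.2 with $H(u):=\{v\in W:g(v)\le g(u)\}$. □

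The fixed-point scheme of [4] can now be applied.

**Theorem 3.2** *Let $C$ be a closed $K$-normal cone. Let $E\subset X$ be nonempty, compact and convex, and let $D\subset Y$ be convex. Let $S:E\to2^E$ be continuous with nonempty closed convex values, and let $T:E\to2^D$ be upper semicontinuous with nonempty compact convex values. Let $f:E\times D\times E\to Z$ be continuous. Assume that:*

(i) *$f(x,y,x)+C\subset C$ for $x\in E$ and $y\in T(x)$; this holds, in particular, if $f(x,y,x)=0$.*

(ii) *Each $f(x,y,\cdot)$ is properly $C$-quasiconvex.*

(iii) *Each $f(x,y,\cdot)$ satisfies $(\mathrm H_{\beta_K})$.*

*Then problem* (1) *has a solution.*

*Proof* Let $A(x,y)$ be the set of ideal minimizers of $f(x,y,\cdot)$ on $S(x)$. It is nonempty by Theorem 3.1 and convex by Lemma 2.1(c).

Let $(x_\alpha,y_\alpha,v_\alpha)\to(x,y,v)$ in $E\times D\times E$, with $v_\alpha\in A(x_\alpha,y_\alpha)$. Since $S$ has a closed graph, $v\in S(x)$. Given $u\in S(x)$, lower semicontinuity provides, along a subnet, points $u_\alpha\in S(x_\alpha)$ with $u_\alpha\to u$. Passing to the limit in

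$$f(x_\alpha,y_\alpha,v_\alpha)\le f(x_\alpha,y_\alpha,u_\alpha)$$

shows that $v\in A(x,y)$. So $A$ has a closed graph. As $E$ is compact, $A$ is upper semicontinuous with compact values.

The map $(x,y)\mapsto A(x,y)\times T(x)$ on $E\times D$ has its values in the compact set $E\times T(E)$. By Lemma 2.3, it has a fixed point $(\bar x,\bar y)$. For $u\in S(\bar x)$ we obtain

$$f(\bar x,\bar y,u)\in f(\bar x,\bar y,\bar x)+C\subset C.\qquad\square$$

**Corollary 3.1** *Let $\dim Z<\infty$ and let $C$ be any closed pointed cone. Let $E,D,S,T$ be as in Theorem 3.2, and let $f$ be continuous and satisfy* (i) *and* (ii). *Then problem* (1) *has a solution.*

*Proof* The cone is $K$-normal for some $K$, and (iii) holds by Remark 2.1. □

*Remark 3.1* For a $K$-normal cone, continuity is equivalent to the combination of $C$-continuity and $(-C)$-continuity used in [4]. Indeed, if $z=v+c=v'-c'$ with $c,c'\in C$, then $\|z\|\le\|v\|+K\|v'-v\|$. In infinite dimensions, Theorem 3.2 complements [4, Theorem 3.1], which requires a convex cone but neither normality nor (iii).

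*Remark 3.2* If $C$ is convex, then (i) just says that $f(x,y,x)\ge0$. For every nonconvex cone, this weaker condition is insufficient. Take $a,b\in C$ with $a+b\notin C$, let $S(x)=E=[0,1]$, and put

$$f(x,y,u):=a+\min\{1,2|u-x|\}\,b.$$

Then (ii) holds and $f(x,y,x)\ge0$, but each $f(x,y,\cdot)$ takes the value $a+b$.

*Example 3.1* Let $C_\alpha\subset\mathbb R^2$ be the union of three closed sectors of opening $\alpha$, with axes $120^\circ$ apart. Its convex hull is the plane. For $\alpha<60^\circ$ it is pointed, and Corollary 3.1 applies.

For $\alpha=60^\circ$ we have $C_\alpha\cup(-C_\alpha)=\mathbb R^2$, so $f(x,y,u):=u-x$ satisfies (i) and (ii). With $S(x)=E=B(0,1)$ there is no solution, because $C_\alpha$ contains no open half-plane. Deleting the counterclockwise boundary ray of each sector, apart from the origin, gives a pointed nonclosed cone with the same failure. So neither pointedness nor closedness can be omitted.

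## 4 Sharpness

In this section, $E:=B(0,1)\subset\mathbb R^2$. To $g:E\to Z$ we associate the data

$$S(x):=E,\qquad T(x):=D:=\{0\},\qquad f(x,y,u):=g(u)-g(x).\tag{10}$$

The solutions of (1) are then exactly the ideal minimizers of $g$. The two main constructions use sums of bump functions at many scales, a technique taken from Assouad's embedding theorem [13].

**Theorem 4.1** *Let $Z$ be an infinite-dimensional Banach space and let $\beta\ge2$. There exist a closed $2^{3\beta+7}$-normal cone $C\subset Z$ and a properly $C$-quasiconvex map $g:E\to Z$ such that*

$$\|g(u)-g(x)\|\le32\Big(\frac{2\beta}{\log_2(1/|u-x|)}\Big)^\beta,\quad0<|u-x|<1,\tag{11}$$

*and problem* (1) *with the data* (10) *has no solution.*

*Proof* The proof has three steps.

(I) *A relation on the disc.* For $x\in E$ and $|e|=1$, put

$$\sigma(x,e):=\langle x,e\rangle+\tfrac12\operatorname{Re}(e^3).$$

This function is odd in $e$, and $\sigma(x+te,e)=\sigma(x,e)+t$. It is $1$-Lipschitz in $x$ and $\frac52$-Lipschitz in $e$. Write $x\lhd u$ iff $u\ne x$ and $\sigma(x,(u-x)/|u-x|)\ge0$. We need three properties.

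(a) If $u_1\ne u_2$ and $x\in(u_1,u_2)$, then $x\lhd u_1$ or $x\lhd u_2$. This follows from oddness.

(b) For every $x\in E$, there is $u\in E$ with $u\lhd x$. If $|x|<1$, then $\sigma(x,\cdot)$ is odd and not identically zero, so $\sigma(x,e)<0$ for some $e$. If $|x|=1$, this inequality holds for $e=-x$. In both cases we take $u=x+te$ with small $t>0$.

(c) If $x\lhd u$, $x'\lhd u'$ and $r:=|u-x|$, then

$$\eta:=\max\{|u-x'|,|x-u'|\}\ge r^2/12.\tag{12}$$

To see this, let $e,e'$ be the unit vectors along $u-x$ and $u'-x'$. The vectors $u-x$ and $x'-u'$ differ by at most $2\eta$, so $|e+e'|\le4\eta/r$. Also $\sigma(u,e)\ge r$ and $\sigma(x',-e')\le0$. Since $r\le2$, the Lipschitz bounds give $r\le\eta+10\eta/r\le12\eta/r$.

(II) *The map.* By Day's theorem [14], $Z$ has an infinite biorthogonal sequence in which all vectors and all functionals have norm one. Index it as $(z_{k,j},z^*_{k,j})$, with $k\ge0$ and $j\in\mathbb Z^2$. Put

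$$q:=2^{-\beta},\qquad r_k:=q^{2^k},\qquad\varphi_{k,j}(x):=\max\{0,1-|x/r_k-j|\}.$$

For given $k$ and $x$, at most four of the numbers $\varphi_{k,j}(x)$ are nonzero, and at least one exceeds $1/4$. Define

$$g(x):=\sum_{k\ge0}q^k\sum_j\varphi_{k,j}(x)\,z_{k,j}.$$

Let $r=|u-x|>0$, and let $n\ge0$ be the least integer with $r>r_{n+1}$. For $k<n$ we have $r\le r_n$ and $2^n-2^k\ge2(n-k)-1$, so $q^kr/r_k\le q^nq^{n-k-1}$. Hence

$$\|g(u)-g(x)\|\le8\sum_{k\ge0}q^k\min\{1,r/r_k\}\le32q^n.\tag{13}$$

Since $\log_2(1/r)<\beta2^{n+1}$, this proves (11).

(III) *The cone.* Let $C$ be the closure of

$$\{t(g(u)-g(x)):t\ge0,\ x\lhd u\}.$$

Take $x\lhd u$, $x'\lhd u'$ and $t\ge0$, with $r,n,\eta$ as above. Put $c:=g(u)-g(x)$, $c':=g(u')-g(x')$ and $k:=n+3$. Since $r_{n+2}\le1/256$ and $r_{n+2}<r^2$, inequality (12) gives

$$2r_k<r^2/12\le\min\{r,\eta\}.$$

If $\eta=|u-x'|$, choose $j$ with $\varphi_{k,j}(u)\ge1/4$. This function vanishes at $x$ and $x'$, so $z^*_{k,j}(c+tc')\ge q^k/4$.

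If $\eta=|x-u'|$, choose $j$ with $\varphi_{k,j}(x)\ge1/4$. This function vanishes at $u$ and $u'$, so $z^*_{k,j}(c+tc')\le-q^k/4$.

In both cases, (13) yields

$$\|c+tc'\|\ge q^{n+3}/4\ge2^{-3\beta-7}\|c\|.$$

By homogeneity and passage to the closure, $C$ is $2^{3\beta+7}$-normal. The case $t=0$ shows that $g(x)\ne g(u)$ whenever $x\lhd u$.

By (a), $g$ is properly $C$-quasiconvex. By (b), each $x$ admits $u$ with $g(u)\le g(x)$ and $g(u)\ne g(x)$. Since $C$ is pointed, $x$ is not an ideal minimizer. □

**Corollary 4.1** *Let $Z$ be a Banach space.*

(a) *The conclusion of Corollary 3.1 holds for all closed pointed cones in $Z$, and all data as stated there, if and only if $\dim Z<\infty$.*

(b) *Let $\dim Z=\infty$ and $K\ge2^{13}$. Let $\beta^*(K)$ be the infimum of those $\beta>0$ for which Theorem 3.2 remains true in $Z$ with* (iii) *replaced by the following condition: each $f(x,y,\cdot)$ has modulus of continuity $O((\log1/r)^{-\beta})$ on every segment. Then*

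$$\tfrac13(\log_2K-7)\le\beta^*(K)\le54\log_2(2K+1).$$

*Proof* Part (a) follows from Corollary 3.1 and Theorem 4.1. In (b), the upper bound follows from Theorem 3.2 and Remark 2.1. For the lower bound, apply Theorem 4.1 with $3\beta+7=\log_2K$. □

We have not tried to optimize the constants $1/3$ and $54$. If the cone is pointed but not normal, even Hölder continuity is insufficient.

*Example 4.1* Let $0<\alpha<1$, and regard $Z=L^2(\mathbb R^2;\mathbb C)$ as a real Hilbert space. We use Schoenberg's embedding [15] in the form

$$g(x)(\xi):=(e^{i\langle x,\xi\rangle}-1)|\xi|^{-1-\alpha}.$$

By scaling, $\|g(u)-g(x)\|=c_\alpha|u-x|^\alpha$. Put $C:=\{t(g(u)-g(x)):t\ge0,\ x\lhd u\}$.

As $|u-x|\to0$, the normalized differences tend to zero almost everywhere, and hence weakly. Suppose that $t_n(g(u_n)-g(x_n))\to z\ne0$, with $t_n\ge0$ and $x_n\lhd u_n$. A subsequence of $(x_n,u_n)$ then converges to a pair $(x,u)$ with $x\ne u$. It follows that $x\lhd u$ and $z\in C$. Thus $C$ is closed.

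By the linear independence of characters, an equality $g(u)-g(x)=-t(g(u')-g(x'))$ with $u\ne x$ and $t>0$ forces $u=x'$ and $x=u'$. So (12) shows that $C$ is pointed. As in Theorem 4.1, $g$ is properly $C$-quasiconvex and has no ideal minimizer.

Our last construction shows that Corollary 3.1 covers maps to which no closed pointed convex cone applies. The underlying relation comes from a nonintegrable field, a familiar source of cycles in demand theory (see [16]). The metric in the proof is induced by the standard metric of the Heisenberg group.

**Theorem 4.2** *There exist an integer $m$, a closed pointed cone $C\subset\mathbb R^m$, and a Hölder continuous, properly $C$-quasiconvex map $g:E\to\mathbb R^m$ such that:*

(a) *There are three distinct values with $g(u_1)\le g(u_2)\le g(u_3)\le g(u_1)$.*

(b) *$g$ is not properly $C'$-quasiconvex for any closed pointed convex cone $C'\subset\mathbb R^m$.*

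*Proof* The proof has four steps.

(I) *A relation and a metric.* Put

$$\tau(x,u):=\tfrac12(|u|^2-|x|^2)+2\det(x,u),\qquad\rho(x,u):=\max\{|u-x|,|\tau(x,u)|^{1/2}\}.$$

The function $\tau$ is antisymmetric, and

$$\tau(x,v)+\tau(v,u)-\tau(x,u)=2\det(v-x,u-v).\tag{14}$$

The absolute value of the right side is at most twice the product of any two side lengths of the triangle $xvu$. It follows that $\rho$ is a metric. Moreover, $\rho(x,u)\le(3|u-x|)^{1/2}<4$.

The metric $\rho$ is doubling: the size of an $s/R$-separated subset of a ball of radius $s$ is bounded in terms of $R$ alone. Indeed, map the ball with center $x$ into $[-1,1]^3$ by

$$v\mapsto\big((v-x)/s,\ \tau(x,v)/s^2\big).$$

If the images of $v$ and $w$ are within distance $\varepsilon\le1$, then (14) gives $\rho(v,w)\le s\sqrt{3\varepsilon}$.

Write $x\prec u$ iff $u\ne x$ and

$$\langle x,u-x\rangle+2\det(x,u)\ge0.$$

The left side is affine in $u$ and vanishes at $u=x$. So an interior point $x$ of a segment $[u_1,u_2]$ satisfies $x\prec u_1$ or $x\prec u_2$. The left side also equals $\tau(x,u)-\frac12|u-x|^2$. Hence $x\prec u$ implies $\tau(x,u)\ge\frac12\rho(x,u)^2$.

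Let $x\prec u$ and $x'\prec u'$. Put $r:=\rho(x,u)$ and $\eta:=\max\{\rho(u,x'),\rho(x,u')\}$. Apply (14) to the triangles $xu'u$ and $u'x'u$, and use $\tau(u',x')\le0$. This gives

$$r^2/2\le\tau(x,u)\le\eta^2+2\eta r+\eta^2+2\eta(r+\eta),$$

and therefore

$$\max\{\rho(u,x'),\rho(x,u')\}>\rho(x,u)/10.\tag{15}$$

(II) *The map.* For $k\ge-1$, put $s_k:=4^{-k}$ and

$$R_k:=\{(x,u):x\prec u,\ s_k/4<\rho(x,u)\le s_k\}.$$

Choose a maximal $s_k/80$-separated subset of $R_k$ for the maximum metric on $(E,\rho)^2$. We call its elements $(p,p')$ the marked pairs of level $k$.

Color the marked pairs so that:

- pairs of the same color have levels congruent modulo $21$;
- distinct pairs of the same color and the same level $k$ have first points at $\rho$-distance greater than $4^{11}s_k$.

By the doubling property, each pair conflicts with a bounded number of pairs of its own level. A greedy coloring therefore needs only a finite set $\Lambda$ of colors.

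Put $\varphi_{k,p}(v):=\max\{0,1-40\rho(v,p)/s_k\}$. For $\lambda\in\Lambda$, define

$$g_\lambda^+:=\sum2^{-k}\varphi_{k,p'},\qquad g_\lambda^-:=-\sum2^{-k}\varphi_{k,p},$$

where the sums run over all marked pairs $(p,p')$ of color $\lambda$, and $k$ is the level of the pair. These are the coordinates of $g:E\to\mathbb R^m$, with $m=2|\Lambda|$. We use the maximum norm on $\mathbb R^m$.

Bumps belonging to distinct pairs of the same color and level $k$ have supports more than $4^{10}s_k$ apart. Let $s_n/4<\rho(x,u)\le s_n$ and put $z:=g(u)-g(x)$. The contribution of level $k$ to any coordinate of $z$ has absolute value at most

$$2^{-k}\min\{1,40\cdot4^{k-n}\}\le40\cdot2^{-n}2^{-|k-n|}.$$

Hence $\|z\|\le120\cdot2^{-n}\le240\rho(x,u)^{1/2}$, and $g$ is Hölder continuous with exponent $1/4$. The levels with $|k-n|>10$ together contribute at most $2^{-n}/8$ in absolute value. Each color has at most one level with $|k-n|\le10$.

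(III) *The cone.* For $z\in\mathbb R^m$, put $\Phi(z):=\max_\lambda\min\{z_\lambda^+,z_\lambda^-\}$, and define

$$C:=\{z:\Phi(z)-\Phi(-z)\ge\|z\|/480\}.$$

The left side of this inequality is continuous, odd and positively homogeneous. So $C$ is a closed pointed cone.

Let $(x,u)\in R_n$ and $z=g(u)-g(x)$. There is a marked pair $(p,p')$ of level $n$ with $\rho(x,p),\rho(u,p')\le s_n/80$. For this pair,

$$\varphi_{n,p}(x)\ge\tfrac12,\qquad\varphi_{n,p'}(u)\ge\tfrac12,\qquad\varphi_{n,p}(u)=\varphi_{n,p'}(x)=0.$$

Thus level $n$ contributes at least $2^{-n}/2$ to both coordinates of its color, and

$$\Phi(z)\ge\tfrac38\,2^{-n}.\tag{16}$$

We claim that $\Phi(-z)\le2^{-n}/8$. Otherwise, both coordinates of some color are less than $-2^{-n}/8$. That color then has a level $k$ with $|k-n|\le10$ which contributes negatively to both coordinates. So $x$ lies in the support of a bump centered at the second point of a marked pair, and $u$ lies in the support of a bump centered at the first point of a marked pair, both pairs having this color and level.

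Since $\rho(x,u)\le4^{10}s_k$, these two pairs are the same pair $(p,p')$. But then

$$\max\{\rho(p',x),\rho(p,u)\}\le s_k/40<\rho(p,p')/10,$$

which contradicts (15) for $p\prec p'$ and $x\prec u$. The claim follows.

Consequently, $\Phi(z)-\Phi(-z)\ge2^{-n}/4\ge\|z\|/480$. We have shown that

$$x\prec u\ \Longrightarrow\ g(u)-g(x)\in C\setminus\{0\}.\tag{17}$$

In particular, $g$ is properly $C$-quasiconvex.

(IV) *Proof of* (a) *and* (b). Let $\omega:=e^{2\pi i/3}$. Since $-3/2+\sqrt3>0$, we have $1\prec\omega$. By rotation, also $\omega\prec\omega^2$ and $\omega^2\prec1$. Now (17) gives (a).

On the real segment $[0,1]\subset E$, we have $s\prec t$ whenever $s<t$. By (16),

$$\|g(t)-g(s)\|\ge\tfrac38(t-s)^{1/2},$$

so the curve $g|_{[0,1]}$ has infinite length.

On the other hand, a closed pointed convex cone $C'\subset\mathbb R^m$ admits a linear functional $z^*$ with $z^*(c)\ge\|c\|$ on $C'$. Every $C'$-monotone curve on a compact interval therefore has finite length. If $g$ were properly $C'$-quasiconvex, Lemma 2.1 would split $g|_{[0,1]}$ into two such curves. This proves (b). □

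## 5 Stability

Once existence is known, the stability argument of [4, Theorem 5.1] carries over to nonconvex cones. We give it for completeness.

Let $X$ and $Y$ be normed spaces. Fix $C,E,D,f$ as in Theorem 3.2 or Corollary 3.1, with (i) holding for all $(x,y)\in E\times D$. Let $M$ be the set of pairs $(T,S)$ allowed in Theorem 3.2, equipped with the metric

$$\sup_{x\in E}h(T(x),T'(x))+\sup_{x\in E}h(S(x),S'(x)),$$

where $h$ is the Hausdorff distance. Let $\psi(T,S)$ be the set of first components of solutions of (1).

**Theorem 5.1** *Under these assumptions, $\psi:M\to2^E$ is upper semicontinuous, and its values are nonempty and compact.*

*Proof* The values are nonempty by Theorem 3.2. By the compactness of $E$, the other assertions follow if the graph of $\psi$ is closed.

Let $(T_n,S_n)\to(T,S)$, let $(x_n,y_n)$ solve (1) for $(T_n,S_n)$, and let $x_n\to x$. The distance from $y_n$ to the compact set $T(x)$ tends to zero. Along a subsequence, therefore, $y_n\to y\in T(x)$.

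Since $S$ is continuous with compact values, $h(S_n(x_n),S(x))\to0$. Hence $x\in S(x)$, and each $u\in S(x)$ is the limit of points $u_n\in S_n(x_n)$. Passing to the limit in $f(x_n,y_n,u_n)\in C$ gives $f(x,y,u)\in C$. Thus $x\in\psi(T,S)$. □
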